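\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}\newcommand{\lb}{\bar\ell}\newcommand{\ub}{\bar u}
\newcommand{\er}{\mathsf e}\newcommand{\I}{\mathcal I}\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}\newcommand{\cE}{\mathcal E}\newcommand{\cJ}{\mathcal J}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Fusion Frame Phase Retrieval in Polynomial Time from $2d$ Random Projections of Large Enough Rank and Corank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
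Fusion frame phase retrieval asks for a signal in $\C^d$, given the lengths of its projections onto $N$ subspaces. We study independent Haar-distributed projections of rank $r$. When $N\le 2d-1$, the data almost surely fail to determine the signal. We prove that $N=2d$ already permits efficient recovery. There is an absolute constant $r_0$ such that, for every rank $r_0\le r\le d-r_0$, a randomized algorithm recovers any fixed signal from $2d$ noiseless measurements, up to a global phase and with probability tending to one. It uses polynomially many exact real operations, with a large exponent that does not depend on $r$. The proof rests on a Kac--Rice bound that stays sharp down to distance $\sqrt{\log d/d}$ from the signal, uniformly in the rank.
\end{abstract}

\section{Introduction}
Phase retrieval is the task of finding $x\in\C^d$, up to a unimodular factor, from quadratic measurements $y_j=x^*A_jx$, $1\le j\le N$. Two questions organize the subject. How many measurements determine $x$? How many does an efficient algorithm need?

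For Gaussian rank-one measurements, $O(d)$ samples suffice for convex relaxation \cite{CL} and for truncated gradient methods \cite{CC}. Message passing gives much better constants, but its thresholds lie above the parameter count: about $2.03d$ in the complex case \cite{MLKZ}, and about $1.13d$ for signals in $\R^d$ \cite{CSX}. In the real case, lattice reduction recovers the missing signs from $d+1$ noiseless samples \cite{AHSS,SZB}. This relies on the missing information being discrete. Specially designed systems of $2d$ measurements can also be inverted explicitly \cite{FSC}.

In the fusion frame version of the problem, each $A_j$ is an orthogonal projection \cite{CCPW,Ed}, so a whole sphere of information is lost in each measurement. A generic family of $2d$ projections determines almost every signal \cite{HRWX}, and no smaller family does \cite{Xu}. The algorithmic results are far from this number. Bachoc and Ehler \cite{BE} treated real random subspaces by semidefinite programming with $O(d)$ measurements. Stojnic \cite{St} studied the phase transitions of descent methods for Gaussian measurements of fixed rank. Liu, Gao and Wang \cite{LGW} considered Haar projections of rank $r$ in $\C^d$. For $r\le d/2$, their gradient method is guaranteed to converge from $O(r^2d\log^2d)$ measurements. We keep their model and ask whether any oversampling is needed.

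\medskip\noindent
{\bf The Minimal Sampling Problem.} {\em Let $A_1,\dots,A_{2d}$ be independent Haar-distributed projections of rank $r$ in $\C^d$. Can a fixed signal $x$ be computed, up to phase, from the $2d$ numbers $x^*A_jx$ in polynomial time?}
\medskip

Our contributions are the following.

\noindent{\bf We answer yes for all ranks $r_0\le r\le d-r_0$, where $r_0$ is an absolute constant.} One algorithm covers constant, slowly growing and proportional ranks (Theorem \ref{th:main}), and one fewer measurement makes recovery impossible. The result concerns a fixed signal, noiseless data and exact real arithmetic. We do not compute $r_0$, and the excluded ranks, including $r=1$, are not settled here. The exponent of the running time is far too large for experiments.

\noindent{\bf We control the landscape of a nearly square system down to a vanishing scale.} With no oversampling, the Jacobian has about $ds$ singular values below the relative level $s$. An argument at squared distance $s$ from the signal must therefore be accurate within a factor $e^{\eps ds}$, where the usual accuracy is $e^{\eps d}$. Lemmas \ref{lem:count} and \ref{lem:row} give this accuracy for $s\ge C\log d/d$, although the measurement matrices are not Gaussian.

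Several ideas come from earlier work. The Kac--Rice approach to trivial landscapes goes back to Fyodorov \cite{Fy}. See \cite{HS} for approximate critical points and \cite{MBB} for phase retrieval. Slices of fixed norm and overlap are used in \cite{St}. Concentration through many nearly orthogonal replicas is due to Subag \cite{Su}. Montanari and Subag \cite{MS} use second-order descent to solve underdetermined random real systems that have no planted solution. Our second stage is a form of sequential list decoding.

Section \ref{sec:conv} gives the algorithm and the theorems. Section \ref{sec:land} derives the landscape conditions, and Section \ref{sec:proofs} deduces the theorems from them. Section \ref{sec:conc} proves the probabilistic estimates. Standard facts are collected in the appendix.

\section{Convergence Analysis}\label{sec:conv}
Throughout, $A_1,\dots,A_{2d}$ are independent Haar projections of rank $r$ with $r_0\le r\le d-r_0$. The signal $x\ne0$ is fixed, $y_j=x^*A_jx$, and $\dist(z,x)=\min_\theta\|z-e^{i\theta}x\|$. ``With high probability'' means with probability tending to one as $d\to\infty$, uniformly in $r$ and $x$. We count exact real operations. Square roots and Gaussian or uniform samples have unit cost, and an eigendecomposition has polynomial cost.

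By {\em Newton's method from $z_0$} we mean Newton's method for the square real system consisting of $z^*A_jz=y_j$ for $j<2d$ and $\im(z_0^*z)=0$.

\begin{theorem}[Local quadratic convergence]\label{th:newton}
With high probability, for every $z_0$ with $\dist(z_0,x)\le d^{-8}\|x\|$, the Newton iterates satisfy $\dist(z_i,x)\le2^{-2^i}\|x\|$.
\end{theorem}
\begin{proof}See Subsection \ref{ss:newton}.\end{proof}

The difficulty is to enter this small ball.

\subsection{Two-Stage Initialization}
Constants are fixed in the order $\eps_0,t_0,\eps_1,b,\Lambda,\eps,J,r_0,C_0,C_1$. The $\eps$'s and $t_0$ are sufficiently small and the others are sufficiently large. Unless called absolute, $C$ and $c$ may depend on $t_0,\eps_1,b$. Exponents in $n^{O(1)}$ do not depend on $C_0,C_1$. Put
\[
n=2d,\qquad n'=n-4,\qquad M=n'-J,\qquad \sigma^2=\frac{r(d-r)}{d^3},\qquad B_j=\frac1\sigma\Big(A_j-\frac rdI\Big).
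\]
The initialization uses only the {\em data rows} $j\le M$.

The algorithm guesses $\|x\|^2$. It tries all values $N_x$ on a grid of relative spacing $n^{-5000}$ within a factor $2$ of $\frac d{rM}\sum_{j\le M}y_j$, and uses $(y_j/N_x-r/d)/\sigma$ for $x^*B_jx/\|x\|^2$. By Chebyshev's inequality, one guess is accurate with high probability. We analyze that run and assume $\|x\|=1$. The guess perturbs the objectives below by at most $n^{-4000}$ in $C^2$ norm, which is below every tolerance in our estimates. We therefore work with the exact objectives. Replacing $A_j$ by $I-A_j$ only changes the sign of $B_j$, so we also assume $r\le d/2$.

Draw independent $\gamma_j\sim\Gamma(d-2,1)$ and set $m_j=\sqrt{\gamma_j/d}$. These weights will make the gradient conditionally Gaussian. On the unit sphere we minimize
\begin{equation}\label{eq:L}
L(v)=\frac1n\sum_jm_j\psi_j(R_j),\qquad R_j=x^*B_jx-t\,v^*B_jv,\qquad t=1-\tau .
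\end{equation}
The losses depend on a scale $s$ and a nominal residual $\lb$. We write
\[
k=ns,\qquad h=b\lb/\sqrt s,\qquad \varphi_j=\psi_j'/2,\qquad u_j=\varphi_j(R_j).
\]
Fix $C^2$ piecewise polynomials $\phi_0,\phi_1$ with derivatives in $[0,1]$. The first is odd, bounded by $1.01$, and equal to the identity on $[-1,1]$. The second is $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$. A data row has the clipped square loss $\psi_j(R)=2h^2\int_0^{R/h}\phi_0$.

The second stage adds $K=\lceil C_1\log n\rceil$ {\em auxiliary rows}. These are Haar projections and weights drawn by the algorithm. Their measurements are unknown, so we guess a center $c_j$ for each. Their loss is $\psi_j=2h^2\int_0^{D_j/h}\phi_1$, where $D_j$ is the distance from $tv^*B_jv$ to $[c_j-2\delta,c_j+2\delta]$. Every row satisfies $|u_j|\le1.01h$ and $u_j^2\le\psi_j$.

Let $\eta=n^{-1000}$ and $\eta_1=n^{-100}$. The routine {\sc Descend} works on the sphere. If $\|\nabla L\|>t_0\eta^2$, it takes a gradient step of length $\eta^3$. Otherwise, if the Hessian has an eigenvalue below $-t_0\eta_1$, it takes a step of length $\eta_1^2$ along the eigenvector. Otherwise it stops. The derivatives of $L$ up to third order are at most $n^{30}$. Hence each step lowers the objective by at least $\eta^6$, and the routine runs in polynomial time.

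\medskip\noindent{\bf Stage I.} Use the data rows, with $s=\tau$ and $\lb=\tau^{3/2}$.
\begin{enumerate}
\item Set $t=t_0$, and let $v$ be a top eigenvector of $Y_0=\frac1n\sum_jm_j\varphi_j(x^*B_jx)B_j$.
\item Alternate {\sc Descend} with increments of $t$ of size at most $n^{-100}$, until $\tau=\tau_0:=C_0\log n/n$. Call the result of the last descent $v_{\rm I}$.
\end{enumerate}

\noindent{\bf Stage II.} Draw $2K$ auxiliary rows, and do the following for every subset of $K$ of them. Use $s=K/n$, $\tau=\delta^2/9$ and $\lb=\delta s$. Level $i$ has $\delta=\delta_i=3\sqrt{\tau_0}\,2^{-i}$. Its centers $(c_j)$ lie on an independent uniform shift of $\delta_i\mathbb Z^K$.
\begin{enumerate}
\item At level $0$, run {\sc Descend} from $v_{\rm I}$ for each center within $\ell_\infty$ distance $2\delta_0$ of $(tv_{\rm I}^*B_jv_{\rm I})_j$.
\item A center {\em survives} if some run for it ends at a point with $L\le\lb^2/2$ and $\dist(v,v_{\rm I})\le\sqrt s/4$. Store one such point. Abandon the subset if more than $e^{CK}$ centers survive, with $C$ as in Lemma \ref{lem:II}.
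\item Join each survivor to each center of level $i+1$ within $\ell_\infty$ distance $\delta_i$. Move the center and $\delta$ linearly in $n^{100}$ equal steps, running {\sc Descend} after each.
\item Repeat 2 and 3 until $\delta_i\le n^{-11}$.
\end{enumerate}
Since $K=O(\log n)$, both stages take polynomial time.

\begin{theorem}[First stage]\label{th:I}
With high probability, $1-|x^*v_{\rm I}|^2\le0.51\tau_0$ and $L(v_{\rm I})\le2\tau_0^3$.
\end{theorem}
\begin{proof}See Subsection \ref{ss:I}.\end{proof}

\begin{theorem}[Second stage]\label{th:II}
With high probability, some point $v$ visited in Stage II satisfies $\dist(v,x)\le n^{-10}$.
\end{theorem}
\begin{proof}See Subsection \ref{ss:II}.\end{proof}

The full algorithm rescales every visited point by its $\sqrt{N_x}$ and applies $d$ Newton steps, discarding runs that meet a singular Jacobian. It returns the result $\hat z$ with the smallest value of $|z^*A_{2d}z-y_{2d}|$.

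\begin{theorem}[Overall convergence]\label{th:main}
There are absolute constants $r_0$ and $C$ with the following property. Let $r_0\le r\le d-r_0$ and fix $x\ne0$.
\begin{enumerate}
\item From $2d$ measurements, the algorithm computes in $d^C$ operations a vector with $\dist(\hat z,x)\le2^{-d}\|x\|$, with high probability. Newton's method from $\hat z$ then converges quadratically to a phase multiple of $x$.
\item Almost surely, the first $2d-1$ measurements do not determine $x$ up to phase.
\end{enumerate}
\end{theorem}
\begin{proof}See Subsection \ref{ss:main}.\end{proof}

\section{Local Landscape Conditions}\label{sec:land}
We identify $\C^d$ with $\R^n$. Thus $gg^\top$ is the real form $z\mapsto(\re\,g^*z)^2$, and all Hessians and their determinants are real. Given a unit vector $v$, choose phases so that
\[
x=c_\rho v+\rho w,\qquad w\perp v,\qquad\|w\|=1,\qquad c_\rho=\sqrt{1-\rho^2}.
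\]
Let $P$ be the complex span of $v,w$. We use the same letter for a subspace and its projection. Let $\Xi_j$ be the compression of $B_j$ to $P$. Dropping the index, put
\[
X=v^*Bv,\qquad Z=w^*Bw,\qquad Y+iY'=\sqrt2\,v^*Bw,\qquad \beta^2=\|P^\perp Bv\|^2/d .
\]
Since $A^2=A$, the number $\beta$ is a function of $\Xi$, namely $\beta^2=1+\frac{1-2r/d}{d\sigma}X-\|\Xi v\|^2/d$. Because $\|\Xi\|\le Cd/\sqrt r$, this gives
\begin{equation}\label{eq:beta}
|\beta^2-1|\le C\|\Xi\|/\sqrt r .
\end{equation}
Define $l'=(\tau-\rho^2)X+\rho^2Z$ and $l=(1+\tau/\rho^2)X+Z$. Then $R=l'+\sqrt2\rho c_\rho Y$ is a linear form in $\Xi$ of norm $\Delta=(\tau^2+2t\rho^2)^{1/2}$. Set
\begin{equation}\label{eq:mu}
\mu=l-\frac R{\rho^2}=2X-\frac{R-l'}{\rho^2},\qquad
\lambda=\frac1n\sum_jm_ju_j\mu_j,\qquad W=\frac2n\sum_jm_ju_jB_j .
\end{equation}
The Euclidean gradient of $L/2t$ is $-Wv$. Its Hessian, shifted by a multiplier $\lambda_0$, is
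\[
H(\lambda_0)=\frac{4t}n\sum_jm_j\varphi_j'(R_j)(B_jv)(B_jv)^\top+\lambda_0I-W .
\]
Write $H$ for the compression of $H(\lambda)$ to $P^\perp$.

\begin{definition}
A point $v$ is {\em critical} if, for some $\lambda_0\in\R$ and $\nu\in\C$, we have $\|Wv-\lambda_0v-\nu x\|\le\eta^2$ and $H(\lambda_0)\succeq-\eta_1$ on $P^\perp$. It is {\em stationary} if we can take $\nu=0$.
\end{definition}

A minimizer of $L$ on a slice of constant $\rho$ is critical. {\sc Descend} returns a stationary point. Pairing the gradient condition with $\rho v-c_\rho w$, which is orthogonal to $x$, gives $|\lambda_0-\lambda|\le\eta^2/\rho$. Pairing it with $w$ shows that, within $n^{-800}$ of a stationary point with $\rho\ge n^{-20}$,
\begin{equation}\label{eq:stat}
\Big|\sum_jm_ju_j(R_j-l_j')\Big|\le n^{-500}.
\end{equation}

Let $\Omega$ be the event that the following hold, with absolute constants:
\begin{gather*}
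|m_j-1|\le C\sqrt{\log n/n}\quad\text{and}\quad \|A_jx\|^2\le C\tfrac rd\log n\quad\text{for all rows},\\
\prod_{j\le M}m_j\ge\frac1n,\qquad\Big\|\sum_{j\le M}B_j\Big\|\le Cn,\qquad
\sup_{\|v\|=1}\sum_{j\le M}\min\Big\{(v^*B_jv)^2,\frac{5b}{t_0}|v^*B_jv|\Big\}\le Cn .
\end{gather*}
It has high probability by Lemma \ref{lem:omega}.

Put $\ub=u/\lb$. We write $\er$ for a {\em negligible} function of one row, meaning that
\[
|\er|\le s(1+\|\Xi\|)\min\{\eps(1+\ub^4),\ 1+\ub^2\}.
\]
On $\Omega$ we have $|m_j-1|\le C\sqrt{s/C_0}$. So replacing $m_j$ by $1$ in a term of size $C\sqrt s|\ub|(1+\|\Xi\|)$ or $Cs\ub^2$ makes a negligible error. By \eqref{eq:beta}, $As\ub^2|\beta^2-1|$ is negligible for any constant $A$ fixed before $r_0$. These errors are arbitrarily small multiples of the bound above, so we may add them without changing notation.

Finally, put
\[
U=\frac1n\sum_ju_j^2,\qquad V=\frac1n\sum_ju_j^2\beta_j^2,\qquad \alpha=\frac{2\rho^2}\tau,\qquad \ell_*=\Delta-\sqrt2\,t\rho .
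\]
The {\em shell} $\ell$ is the event $(1-1/n)\ell^2\le\max(V,\eta^2)\le\ell^2$. Polynomially many shells cover all cases. A direct calculation gives
\[
\frac{\ell_*}{\tau^{3/2}}=\frac{1+t\alpha}{\sqrt{1+t(\alpha-1)}+t\sqrt\alpha}.
\]
The numerator exceeds the denominator by at least $t(\sqrt\alpha-1)^2/2$. Thus, for $|\alpha-1|\le\eps_0$ and with absolute constants,
\begin{equation}\label{eq:well}
1+ct(\alpha-1)^2\le\ell_*^2/\tau^3\le1+C|\alpha-1| .
\end{equation}

For a random set $\cE$ of unit vectors, define its weighted volume
\[
\V(\cE)=\frac1{\operatorname{vol}(\text{ball of radius $\eta$ in }\R^{n'})}\int_\cE\mathbf 1\{\|P^\perp Wv\|\le\eta,\ H+3\eta_1\succ0\}\det(H+3\eta_1)\,dv .
\]

\begin{lemma}[Counting critical points]\label{lem:count}
(1) If $\cE$ contains the $n^{-800}$-neighborhood of a critical point with $n^{-20}\le\rho\le0.9$, then $\V(\cE)\ge n^{-O(1)}$.

(2) In Stage I, assume $|\alpha-1|\le\eps_0$ and $L\le1.02\lb^2$ on $\cE$, and let $|2s\chi-1|\le0.01$. In Stage II, assume $\rho^2\le s$ and $L\le2\lb^2$ on $\cE$, and let $\chi=1/s$. For a certain deterministic $a_0=O(r^{-1/2})$ and certain negligible $\er_j$, put
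\[
\Sigma=\sum_j\big(\chi m_ju_j(\mu_j+a_0)+\er_j\big),\qquad
\Theta=\begin{cases}\exp(\Sigma-n\chi^2U)&\text{in Stage I},\\ e^{Ck}\max(1,e^\Sigma)&\text{in Stage II}.\end{cases}
\]
Suppose that on $\Omega$ every $v\in\cE$ lies in the shell $\ell$ and satisfies $\Theta\le\Gamma\exp\sum_jf_j(\Xi_j)$. Here $\chi,\Gamma,f_j$ are deterministic and may depend on $\rho$. Then
\begin{equation}\label{eq:count}
\E[\mathbf 1_\Omega\V(\cE)]\le n^{O(1)}\int\Gamma\Big(\frac\rho{\sqrt2\chi\ell}\Big)^{n'}\prod_j\I_j(f_j)\,d\rho ,
\end{equation}
where $\I_j(f)=\E\big[(1+\eps+2t\chi\beta_j^2\varphi_j')\exp(f-u_j^2\beta_j^2/2\ell^2)\big]$.
\end{lemma}

\begin{lemma}[One row]\label{lem:row}
Let $f=\sqrt s\,\ub\,\tilde l+\er$, where $\tilde l$ is affine in $(X,Z)$ with coefficients at most $10$ in absolute value.

(1) For a data row, $\I(f)\le\frac{\sqrt2\chi\ell}\rho\exp\big(Cs(1+\ell^2/\lb^2)\big)+C(1+h/\ell)^{-100}$.

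(2) For an auxiliary row, restrict the expectation to $D_j\le\delta$. If the offset $c_j-x^*B_jx$ is a fixed number in $[-\delta/2,\delta/2]$, then $\I(f)\le C(1+\ell/\lb)\min(1,\delta/\rho)$. Also $\int\I(f)\,dc_j/\delta\le C(1+\ell/\lb)$.

(3) In Stage I, let $|\alpha-1|,|a-1|,\tau^2|\vartheta|\le\eps_0$ and $\ell\le1.2\lb$. Put
\[
\chi=\frac\rho{\sqrt2a\ell_*},\qquad \kappa=\frac{\rho(1+2t\chi)}{\sqrt2\Delta\chi}=1+(a-1)\frac{\ell_*}\Delta ,
\]
and $f_*=\chi u(l+a_0-u/\rho^2)-\chi^2u^2+\vartheta u(u-l')$. There is a number
\begin{equation}\label{eq:q}
q=\frac{\chi^2}{\rho^2}(\kappa^2-1)-2\vartheta\chi c_\rho^2\Big(\frac{\sqrt2\kappa\rho}\Delta-1\Big)+O(\vartheta^2\tau^2),
\end{equation}
with an absolute implied constant, such that $\I(f_*+qu^2+\er)\le\frac{\sqrt2\chi\ell}\rho\,\kappa\,e^{\eps_1^3s}$.
\end{lemma}

Both lemmas are proved in Section \ref{sec:conc}. We make two remarks on their use. First, the $M$ data rows cancel all but $J$ of the factors $\rho/(\sqrt2\chi\ell)$ in \eqref{eq:count}. The remaining ones give $n^{O(1)}$, because $\ell\ge\eta$. Second, we may add $As\ub_j^2|\beta_j^2-1|$ to $\er_j$ and then multiply $\Theta$ by
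\begin{equation}\label{eq:pen}
\exp(-Ak|V-U|/\lb^2).
\end{equation}

\begin{lemma}[Landscape of the first stage]\label{lem:I}
With high probability the following holds for every $t$ used in Stage I. Every critical point with $|\alpha-1|\le\eps_0/2$ and $L\le1.01\tau^3$ satisfies $|L/\ell_*^2-1|\le7\eps_1$. If it is stationary, then also $|\alpha-1|\le2\eps_1$.
\end{lemma}
\begin{proof}
We show that the offending points have expected weighted volume at most $n^{O(1)}e^{-ck}$. Since $k\ge C_0\log n$, Lemma \ref{lem:count}(1), Markov's inequality and a union bound over $t$ then finish the proof.

For $\ell\ge1.2\lb$, take $\chi=1/(2s)$ and discard the nonpositive terms $-u_jR_j/\rho^2$ and $-n\chi^2U$. Lemma \ref{lem:row}(1) and \eqref{eq:pen} bound the contribution by
\[
n^{O(1)}\exp\big(Ck\ell^2/\lb^2-Ak(0.99\ell^2/\lb^2-1.03)\big).
\]
This is small enough when $A$ is large.

Now let $\ell\le1.2\lb$. Put $Q=\frac1n\sum u_j(R_j-u_j)\ge0$. Since $0\le\varphi_j'\le1$, we have
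\begin{equation}\label{eq:UQ}
U\le\frac1n\sum_j\psi_j\le U+2Q .
\end{equation}
Take $\vartheta=0$ in general. Near a stationary point, \eqref{eq:stat} lets us multiply $\Theta$ by $\exp(\vartheta\sum m_ju_j(R_j-l'_j))$ at bounded cost. Write $R_j=u_j+(R_j-u_j)$ and use $\tau^2\chi/\rho^2=1+O(\eps_0)$. The resulting exponent is at most $\sum_j(f_*(\Xi_j)+\er_j)-kQ/(2\lb^2)$.

Add and subtract $q\sum u_j^2$. Since $|q|\le C/\tau^2$, the factor \eqref{eq:pen} pays for replacing $qnU$ by $qn\ell^2$. By Lemma \ref{lem:row}(3), a set on which $|V-U|+Q\ge\theta\lb^2$ contributes at most
\begin{equation}\label{eq:exp}
n^{O(1)}\sup_\rho\exp\big(n(\log\kappa-q\ell^2)+\eps_1^3k-\theta k/2\big).
\end{equation}
For $\vartheta=0$ we have $q\ell^2=(\kappa^2-1)\ell^2/(2a^2\ell_*^2)$. Therefore
\[
\log\kappa-q\ell^2\le(a-1)\frac{\ell_*}\Delta\Big(1-\frac{\ell^2}{a^2\ell_*^2}\Big),\qquad\text{where }\frac{\ell_*}\Delta\ge\frac\tau2 .
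\]
If $\pm(\ell/\ell_*-1)\ge\eps_1$, choose $a=1\pm\eps_1/2$. The right side is then at most $-\eps_1^2\tau/8$. If instead $|\ell/\ell_*-1|<\eps_1$ and $|V-U|+Q\ge\eps_1\lb^2$, choose $a=1$ and $\theta=\eps_1$. In both cases \eqref{eq:exp} is small enough. In the remaining case, \eqref{eq:UQ} gives $|L/\ell_*^2-1|\le6\eps_1$. This proves the first claim.

For the second, assume \eqref{eq:stat}, $|\ell/\ell_*-1|<\eps_1$ and $|\alpha-1|\ge\eps_1$. Take $a=1$, so that $\kappa=1$. Since $\Delta^2/(2\rho^2)=1+\tau(1/\alpha-1)$, the coefficient of $\vartheta$ in \eqref{eq:q} has absolute value at least $c\eps_1$. A choice $\vartheta=\pm c'\eps_1/\tau^2$ gives $q\ell^2\ge c''\eps_1^2\tau$. The constants $c,c',c''$ are absolute, so \eqref{eq:exp} is again small enough.
\end{proof}

In Stage II, the {\em true center} of a level is the grid point nearest to $(x^*B_jx)_j$. The {\em true branch} consists of the parameter values joining consecutive true centers. On it, $|c_j-x^*B_jx|\le\delta/2$. Because the grids are uniformly shifted, these offsets are independent of all projections and weights.

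\begin{lemma}[Landscape of the second stage]\label{lem:II}
With high probability, the following hold for every subset of $K$ auxiliary rows.
\begin{enumerate}
\item On the true branch, $L>\lb^2$ whenever $\Lambda\delta\le\rho\le\sqrt s/2$.
\item On the true branch, no stationary point with $n^{-20}\le\rho\le\Lambda\delta$ has $\lb^2/4\le L\le\lb^2$.
\item At each level, at most $e^{CK}$ centers have a stationary point with $\rho\le\sqrt s/2$ and $L\le\lb^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to obtain failure probability $8^{-K}$ on $\Omega$ for a fixed subset. Here $k=K$, and $\delta/\sqrt s\le3\sqrt{C_0/C_1}$ is as small as we wish.

Consider points with $\rho^2\le s$ and $L\le2\lb^2$. Each auxiliary row has $D_j\le2h+Cn\lb^2/h\le\delta$. Also $\|A_jv\|\le\|A_jx\|+2\rho$, so $\beta_j^2=O(K)$ and $\ell\le\lb\log n$. Since $h\ge n^{-13}$, the last term of Lemma \ref{lem:row}(1) is absorbed by the first.

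We split each set according to the sign of $\Sigma$. Whenever $\Sigma$ is at most a sum of functions $f$ of the form in Lemma \ref{lem:row}, parts (1) and (2) of that lemma apply. They produce a factor $\exp(CK(1+\ell^2/\lb^2))$, which \eqref{eq:pen} reduces to $e^{CK}$. These constants do not depend on $\Lambda$ or $C_1$.

(1) If the claim fails, a minimizer on the offending slice is critical and has $L\le\lb^2$. On the true branch $\varphi_j(0)=0$, so $u_jR_j\ge0$ and $u_j\mu_j\le u_jl_j$. The coefficients of $l$ are at most $2$, and $\chi u=(\delta/\sqrt s)\sqrt s\,\ub$. So the expected weighted volume is at most $n^{O(1)}e^{CK}(2/\Lambda)^K$. This suffices when $\Lambda$ is large.

(2) By \eqref{eq:mu} and \eqref{eq:stat}, we may replace $\mu_j$ by $2X_j$ in $\Sigma$. Convexity gives $\psi_j\le2u_jR_j$. Hence \eqref{eq:stat} also gives $\sum m_ju_jl_j'\ge n\lb^2/9$ near an offending point. We may therefore multiply $\Theta$ by
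\[
\exp\Big(\frac{\Lambda s}{\lb^2}\sum_jm_ju_jl_j'-\frac{\Lambda K}9\Big)\ge1 .
\]
This adds at most $C\Lambda^3\delta/\sqrt s\le1$ to the coefficients of $\tilde l$. The expected weighted volume is at most $n^{O(1)}e^{CK-\Lambda K/9}$, which suffices.

(3) Again replace $\mu_j$ by $2X_j$. Averaging over the shift turns the sum over centers into an integral against $\prod_jdc_j/\delta$. By Lemma \ref{lem:row}(2), the expected sum of the weighted volumes is at most $e^{CK}$. Markov's inequality bounds the number of centers that have such a point with $\rho\ge n^{-20}$. If $\rho<n^{-20}$, then $D_j\le\delta$ forces $|c_j-x^*B_jx|\le4\delta$. This leaves at most $9^K$ further centers.
\end{proof}

\section{Proof of Theorems}\label{sec:proofs}
\subsection{Proof of Theorem \ref{th:newton}}\label{ss:newton}
By Lemma \ref{lem:dens}, for a Hermitian $T\neq0$ of rank at most two,
\begin{equation}\label{eq:anti}
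\tr(A_jT)\text{ has a density bounded by }Cd/\|T\|_F .
\end{equation}
Take $\|x\|=1$. For $z_0=x$, the Jacobian at $x$ has the rows $2A_jx$, $j<2d$, and the row $ix$, which is orthogonal to them. Fix $j$ and choose a unit normal $\nu$ to the other rows. Apply \eqref{eq:anti} to $T=\nu x^*+x\nu^*$, which has norm at least $1$. With probability $1-O(1/d)$, each row is at distance at least $d^{-3}$ from the span of the others. The least singular value is then at least $d^{-3}/\sqrt{2d}$.

The Jacobian is $O(\sqrt d)$-Lipschitz in $(z,z_0)$. Let $e_i$ be the distance from $z_i$ to the phase multiple of $x$ nearest to $z_0$. Then $e_{i+1}\le d^5e_i^2$, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{th:I}}\label{ss:I}
All constants in this proof are absolute. Call the region $\eps_0/4\le|\alpha-1|\le\eps_0/2$ the {\em wall}. Apply Lemma \ref{lem:I} and \eqref{eq:well} to minimizers on slices. For $\eps_1\le t_0^2$ and $t_0$ small, we obtain
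\begin{equation}\label{eq:wall}
L\ge(1+ct_0\eps_0^2)\tau^3\quad\text{on the wall, for every $t$ used.}
\end{equation}

We first place the spectral vector inside the wall. Let $t=t_0$. At a fixed point with $\alpha=1$, the law of large numbers gives $L\le\Delta^2+o(1)\le1.01\tau^3$. So by Lemma \ref{lem:I} the minimum of $L$ on the slice $\alpha=1$ is at most $(1+7\eps_1)\tau^3$. Next,
\[
0\le\psi_j(y-z)-\psi_j(y)+2z\varphi_j(y)\le\min(z^2,5b|z|).
\]
On $\Omega$ it follows that $L(v)=\text{const}-2t_0v^*Y_0v+O(t_0^2)$, uniformly in $v$.

By the Toeplitz--Hausdorff theorem, the maximum of $v^*Y_0v$ on a slice is a concave function of $\alpha$. For small $t_0$, we have just shown that it is larger at $\alpha=1$ than on either side of the wall. Hence the top eigenvector has $|\alpha-1|<\eps_0/4$ and $L\le(1+Ct_0^2)\tau^3$.

These two properties hold before every call of {\sc Descend}, by induction. Indeed, the routine lowers $L$ by short steps, so it cannot cross the wall \eqref{eq:wall}. At its output, Lemma \ref{lem:I} and \eqref{eq:well} give $|\alpha-1|\le2\eps_1$ and $L\le(1+C\eps_1)\tau^3$. The next increment of $t$ changes $\alpha$ and $L/\tau^3$ by $o(1)$. The last output has the stated properties.\qed

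\subsection{Proof of Theorem \ref{th:II}}\label{ss:II}
The auxiliary rows are independent of $v_{\rm I}$. At $\tau=\tau_0$, each $R_j(v_{\rm I})$ is centered with variance at most $1.1\tau_0$. So $|R_j(v_{\rm I})|\le\delta_0$ with probability at least $7/8$. With high probability, $K$ of the $2K$ rows have this property. We follow such a subset.

Its true center at level $0$ is tried, and the auxiliary losses vanish at $v_{\rm I}$. The level $h$ has grown by the factor $3\sqrt{s/\tau_0}$ since Stage I. Thus $L(v_{\rm I})\le7\sqrt{s/\tau_0}\,\tau_0^3\le\lb^2/2$, and $\rho(v_{\rm I})<\Lambda\delta_0$.

We may assume that no visited point has $\rho<n^{-20}$. On the true branch, suppose that a descent starts with $L\le\lb^2/2$ and $\rho\le\sqrt s/2$. By Lemma \ref{lem:II}(1), it stays in the region $\rho<\Lambda\delta$. By part (2), it ends with $L<\lb^2/4$. The next parameter step restores the hypothesis, so the true center of the next level survives.

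The point stored for a true center may come from another run. It is still stationary, and the survival test gives $L\le\lb^2$ and $\rho\le\sqrt s/2$. So it too has $\rho<\Lambda\delta$ and $L<\lb^2/4$. By part (3), the subset is never abandoned. At the last level, $\rho\le\Lambda n^{-11}$.\qed

\subsection{Proof of Theorem \ref{th:main}}\label{ss:main}
By Theorems \ref{th:II} and \ref{th:newton}, the final list contains a vector within $2^{-2^d}$ of $x$, up to phase. The list has at most $d^C$ members and is independent of $A_{2d}$. By \eqref{eq:anti} and a union bound, with high probability every member satisfies
\[
|z^*A_{2d}z-y_{2d}|\ge d^{-C-2}\|zz^*-xx^*\|_F\ge c\,d^{-C-2}\dist(z,x).
\]
So the member with the smallest residual is within $2^{-d}$ of $x$. This proves part 1.

Part 2 is the degree argument of \cite{Xu}. Almost surely $\sum_{j<2d}A_j\succ0$. Dividing the $2d-1$ measurements by their sum defines a smooth map from $\C\mathbb P^{d-1}$ to an affine space of the same real dimension. This map is not onto, so its degree modulo $2$ is zero. By Subsection \ref{ss:newton}, $[x]$ is almost surely a regular point. It therefore cannot be the only point of its fiber. Rescaling another point of the fiber gives a second solution.\qed

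\section{Concentration Inequalities}\label{sec:conc}
Limits $r\to\infty$ in this section are uniform in $d\ge2r$.

\begin{lemma}\label{lem:dens}
Fix $m$ and $A$. Let $p$ be the density of an $m\times m$ compression $\Xi$ of $B_j$. As $r\to\infty$, $p$ and its first two derivatives converge locally uniformly to those of the standard Gaussian density for the Frobenius norm. For large $r$ they are bounded by $C_Ae^{-A\|\Xi\|}$. When $m=2$, this bound persists after multiplication by $1+\beta^{-200}$. Moreover, uniformly over Hermitian $T$ of rank at most $m$ with $\|T\|\le A$,
\begin{equation}\label{eq:mgf}
\log\E e^{\tr(B_jT)}=(\tfrac12+o(1))\|T\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $g_1(z)=1+d\sigma z/r$ and $g_2(z)=1-d\sigma z/(d-r)$. By Lemma \ref{lem:haar}, $p$ is proportional to the product of $g_1^{r-m}g_2^{d-r-m}$ over the eigenvalues of $\Xi$. This function is log-concave on its support and tends to $e^{-z^2/2}$, together with its derivatives. So it is eventually at most $C_Ae^{-A|z|}$. The same holds if its exponents are lowered by a constant.

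The first two derivatives of $\log p$ are bounded by a polynomial in $\|\Xi\|$ and the norms of $g_1(\Xi)^{-1}$ and $g_2(\Xi)^{-1}$. Also $\beta^2=v^*g_1(\Xi)g_2(\Xi)v$. This proves the bounds. Finally, \eqref{eq:mgf} follows from $\E B_j=0$ and the convergence of the Hessian of its left side.
\end{proof}

Since $R$ is a linear form of norm $\Delta$, the lemma gives, whenever $u$ is a function of $R$,
\begin{equation}\label{eq:wd}
\E\big[e^{A\|\Xi\|-u^2\beta^2/2\ell^2};\ R\in dR\big]\le C_A(1+|u|/\ell)^{-100}\,\Delta^{-1}e^{-|R|/\Delta}\,dR .
\end{equation}

\begin{lemma}\label{lem:omega}
The event $\Omega$ has high probability.
\end{lemma}
\begin{proof}
The bounds on $m_j$ follow from gamma tails and Chebyshev's inequality for $\sum\log m_j$. The bounds on $\|A_jx\|$ and $\|\sum B_j\|$ follow from \eqref{eq:mgf}, Chernoff's inequality and Lemma \ref{lem:net}.

For the last bound, let $F(z)=\max_{|\theta|\le5b/t_0}(\theta z-\theta^2/4)$. This function is convex and even, and is at least half of the minimum in question. Lemma \ref{lem:dens} gives $\E\exp(F(2v^*B_jv)/16)\le2$ for large $r$. So $\sum_jF(2v^*B_jv)\le Cn$ on the net of Lemma \ref{lem:net}, with high probability. Convexity then bounds $\sum_jF(v^*B_jv)$ for all unit $v$.
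\end{proof}

\subsection{Proof of Lemma \ref{lem:row}}
In all parts, the exponent ($f$ or $f_*+qu^2+\er$) is at most $C(1+\|\Xi\|)$ in absolute value, because $s\ub^2\le2b^2$.

We begin with the exact inequality that makes the estimates uniform in the rank. Given $X$, the component of $Bv$ orthogonal to $v$ is uniform on a sphere in $\R^{2d-2}$, of radius $\sqrt d\beta_0$ say, and $\beta\le\beta_0$. So the conditional density of $Y$ at $0$ is at most $1/(\sqrt{2\pi}\beta_0)$. Consequently
\begin{equation}\label{eq:zero}
\int\big(\beta^2e^{-\xi^2\beta^2/2}p\big)\big|_{Y=0}\,d\xi\,dX\,dY'\,dZ\le1 .
\end{equation}

{\em Part (1).} By \eqref{eq:wd}, the term $1+\eps$ contributes at most $C\ell/\rho+C(1+h/\ell)^{-100}$, and $\ell/\rho\le Cs\chi\ell/\rho$. Also by \eqref{eq:wd}, removing $\er$ from the other term costs at most $Cs(1+\ell^2/\lb^2)\chi\ell/\rho$.

In that term, replace the variable $Y$ by $\xi=u/\ell$. Then $\varphi'\,dY=\ell\,d\xi/(\sqrt2\rho c_\rho)$. Both $p$ and $\beta^2$ decrease in $Y^2$, and $\partial\beta^2/\partial(Y^2)=-1/(2d)$. Lemma \ref{lem:dens} therefore bounds $\beta^2e^{-\xi^2\beta^2/2}p$ by its value at $Y=0$ plus
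\[
C_Ad^{-1}(1+\xi^2)^{-1}e^{-A(|X|+|Y'|+|Z|)} .
\]
Now expand $\exp(\sqrt s\,\ub\tilde l)$. The constant term gives at most $1$, by \eqref{eq:zero}. The linear term is odd in $\xi$. The remainder gives at most $Cs\ell^2/\lb^2$. Since $t/c_\rho\le1+Cs$, the claim follows.

{\em Part (2).} The set $D_j\le\delta$ is an interval of length $6\delta$, and $\int\varphi'(1+|u|/\ell)^{-100}dR\le C\ell$. For an offset in $[-\delta/2,\delta/2]$, $\varphi'$ vanishes on $|R|\le\delta$. So \eqref{eq:wd} gives
\[
\I\le C\min(1,\delta/\Delta)+C\chi\ell/\max(\Delta,\delta).
\]
Now use $\Delta\ge\rho$ and $\chi\ell=\delta\ell/\lb$. For the integral over $c_j$, fix $\Xi$ and use the same two observations. Lemma \ref{lem:dens} then gives the bound $C(\delta+\chi\ell)/\delta$.

{\em Part (3).} First consider the Gaussian model, in which $\beta=1$, $u=R$, and $X,Y,Y',Z$ are independent standard normals. There
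\begin{gather*}
\operatorname{Var}\mu=2+2/\rho^2,\qquad\operatorname{Cov}(\mu,R)=-2t,\qquad\operatorname{Var}l'=O(\tau^2),\\
\operatorname{Cov}(R-l',R)=2\rho^2c_\rho^2,\qquad\operatorname{Cov}(R-l',\mu)=-2c_\rho^2 .
\end{gather*}
Gaussian regression gives $e^{-R^2/2\Delta^2}\E[e^{f_*}\mid R]=e^{-qR^2}$, with $q$ as in \eqref{eq:q}. So the Gaussian value of $\I$, without $\eps$ and $\er$, is $(1+2t\chi)\ell/\Delta=\kappa\sqrt2\chi\ell/\rho$.

We show that the true value exceeds this by at most an arbitrarily small multiple of $s\chi\ell/\rho$. This quantity is comparable to $s^2\chi\ell/\lb$. By \eqref{eq:wd}, removing $\eps$ and $\er$ costs $C\eps s\chi\ell/\rho$.

Consider first $|R|>h$, where $b\le|u|/\tau\le1.01b$. If $\beta^2\notin[0.9,2]$, then $\|\Xi\|\ge c\sqrt r$ by \eqref{eq:beta}. This part contributes $o(1)\chi(\ell/h)^{100}$ as $r\to\infty$. Otherwise, note that up to changes $O(\eps_0)$ in its coefficients,
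\[
f_*+qu^2=\frac u{2\tau}(3X+Z)-\frac54\frac{u^2}{\tau^2}.
\]
By \eqref{eq:mgf}, its exponential has expectation at most $3e^{b^2/10}$ on $|R|>h$. Since $h^2/\ell^2\ge b^2/1.44$, this part contributes at most $C\chi\exp(-0.3b^2\lb^2/s\ell^2)$ with $C$ absolute. This is small enough when $b$ is large.

On $|R|\le h$, put $\xi=R/\ell$. The contribution is $\frac{2t\chi\ell}{\sqrt2\rho c_\rho}\int F(\sqrt s)\,d\xi\,dX\,dY'\,dZ$, over $|\xi|\le h/\ell$, where
\[
F(\varsigma)=\Big[(a_1\varsigma^2+\beta^2)\exp\big(-\xi^2\beta^2/2+\varsigma\xi\,l_1(X,Z)+a_2\varsigma^2\xi^2\big)\,p\Big]_{Y=\varsigma l_2(\xi,X,Z)} .
\]
The numbers $a_1,a_2$ and the coefficients of the affine forms $l_1,l_2$ are bounded. We freeze them and the domain, and let $\varsigma$ vary in $[0,\sqrt s]$. The last two terms of the exponent then stay below $C(1+\|\Xi\|)$. Let $F_\infty$ be the Gaussian version of $F$.

By \eqref{eq:zero}, $\int F(0)\le1\le\int F_\infty(0)+2e^{-h^2/2\ell^2}$. Since $p$ and $\beta$ are even in $Y$, the first derivatives at $\varsigma=0$ are odd in $\xi$ and integrate to zero. By Lemma \ref{lem:dens}, $F''-F_\infty''$ tends to zero uniformly on compact sets as $r\to\infty$. It is also dominated by $C(1+\xi^2)^{-1}e^{-|X|-|Y'|-|Z|}$. Taylor's formula gives
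\[
\int F(\sqrt s)\le\int F_\infty(\sqrt s)+2e^{-h^2/2\ell^2}+o(1)\,s .
\]
Choosing $b$, then $\eps$, then $r_0$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:count}}
{\em Part (1).} Let $v_0$ be critical, and let $H_0$ be the compression of $H(\lambda_0)$ to $P^\perp$ at $v_0$. Consider the normalizations $v$ of $v_0+z+z'$. Here $z\in P^\perp$ satisfies $\|(H_0+2\eta_1)z\|\le(1-1/n)\eta$, and $z'\in P$ is tangent to the sphere with $\|z'\|\le\eta\eta_1$. Then $\|z\|\le n^{-900}$ and $\|H_0z\|\le(1-1/n)\eta$.

At $v$, the projection $P^\perp$ annihilates $\lambda_0v+\nu x$. Taylor's formula therefore gives $\|P^\perp Wv\|\le\eta$. The eigenvalues of $H$ at $v$ are within $\eta_1$ of those of $H_0$, so $\det(H+3\eta_1)\ge\det(H_0+2\eta_1)$. This determinant cancels the one in the volume of the ellipsoid of $z$'s. The three dimensions of $z'$ cost $n^{-O(1)}$.

\medskip{\em Part (2).} Fix $v$ and condition on all the $\Xi_j$.

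\medskip\noindent{\bf Step 1: the gradient.}
Let $\hat g_j$ be the direction of $P^\perp B_jv$. The vectors $g_j=\sqrt{\gamma_j}\hat g_j$ are independent standard complex Gaussians in $P^\perp$, and
\[
P^\perp Wv=\frac2n\sum_ju_j\beta_jg_j .
\]
So the probability that $\|P^\perp Wv\|\le\eta$, divided by the volume of the ball, is at most $n^{O(1)}(4\pi\ell^2/n)^{-n'/2}$. The area of the sphere at $\rho$ is at most $n^{O(1)}(2\pi e\rho^2/n)^{n'/2}d\rho$.

Write $\E'$ for expectation conditioned also on $\|P^\perp Wv\|\le\eta$. We will prove
\begin{equation}\label{eq:det}
\E'\big[\mathbf 1_\Omega\mathbf 1_{H+3\eta_1\succ0}\det(H+3\eta_1)/\Theta\big]\le n^{O(1)}\Pi(\chi),\qquad
\Pi(\chi)=(e\chi)^{-n'}\prod_j(1+\eps+2t\chi\beta_j^2\varphi_j').
\end{equation}
On the shell, $1\le\exp(n/2-\sum u_j^2\beta_j^2/2\ell^2)$. Multiplying these bounds and averaging over the independent $\Xi_j$ gives \eqref{eq:count}.

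The conditioning shortens one Gaussian combination of the $g_j$ and keeps its direction uniform. So it preserves invariance under $O(n')$. By symmetry, it does not increase the expectation of a function that is convex in that combination. We will also use $\chi|u_j|\le C$ and $\chi^2\sum u_j^2\le Ck$, which hold in both stages.

\medskip\noindent{\bf Step 2: splitting the Hessian.}
Let $\Gamma_j=P^\perp A_jP$ be the complex plane with orthonormal basis $\hat g_j,\hat g_j'$, and let $\Pi_j=P^\perp-\Gamma_j$. By Lemma \ref{lem:haar}, $A_j$ acts on $\Pi_j$ as a conditionally Haar projection $A_j^\circ$ of rank $r-2$. The matrix $B_j^\circ=(A_j^\circ-\frac{r-2}{d-4}\Pi_j)/\sigma$ satisfies \eqref{eq:mgf} on $\Pi_j$. Compressed to $P^\perp$,
\[
B_j=B_j^\circ-\kappa_1I+\tfrac{d-2}2\kappa_1\Gamma_j-\tilde\Xi_j,\qquad\kappa_1=\frac{2(d-2r)}{\sigma d(d-4)}=O(r^{-1/2}),
\]
where $\tilde\Xi_j$ acts on $\Gamma_j$ and has norm $\|\Xi_j\|$. Define
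\begin{gather*}
b_j=\frac{2m_j}n\Big(\frac{d-2}2\kappa_1u_j-|u_j|\|\Xi_j\|\Big)=O(|u_j|/\sqrt r),\qquad W^\circ=\frac2n\sum_jm_ju_jB_j^\circ,\\
\N=\sum_jb_j\Big((i\hat g_j)(i\hat g_j)^\top+\hat g_j'\hat g_j'^*-\frac3nI\Big),\qquad
S_0=\sum_j\Big(\frac{4t\beta_j^2\varphi_j'}{nm_j}+\frac{|b_j|}{\gamma_j}\Big)g_jg_j^\top .
\end{gather*}
Using $u_j\tilde\Xi_j\preceq|u_j|\|\Xi_j\|\Gamma_j$ and collecting multiples of the identity, we get
\begin{equation}\label{eq:split}
H+3\eta_1\preceq S_0+\lambda'-W^\circ-\N,\qquad n\chi\lambda'\le\sum_j\big(\chi m_ju_j(\mu_j+a_0)+\er_j\big),
\end{equation}
with $a_0=\kappa_1(2-3(d-2)/n)$. The error here is $O((1+\|\Xi_j\|)/n)$ per row, which is negligible.

\medskip\noindent{\bf Step 3: the Wishart part.}
Put $D(\chi)=\sup_{\omega\ge0}\det(S_0+\omega)e^{-n\chi\omega}$. Expand the determinant over sets $I$ of at most $n'$ rows, and use $\omega^je^{-n\chi\omega}\le j!/(n\chi)^j$.

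Before conditioning, the real Gram determinant of $(g_j)_{j\in I}$ is $2^{-|I|}$ times a product of independent chi-square variables with distinct degrees. Its mean is $2^{-|I|}n'!/(n'-|I|)!$, and its $L^2$ norm is at most $n$ times its mean. Its square is convex in the conditioned combination, so the same bound holds under $\E'$.

On $\Omega$, $\prod_{j\in I}m_j^{-1}\le2n\prod_{j\notin I}m_j$, and $m_j=1+o(1)$. Also $\chi|b_j|=O(r^{-1/2})$. Summing over $I$ gives
\begin{equation}\label{eq:D}
\E'[\mathbf 1_\Omega D(\chi)^2]^{1/2}\le n^{O(1)}\Pi(\chi).
\end{equation}
The same holds with $1.45\chi$ in place of $\chi$. Here and in Step 4, only the part of $\Omega$ that concerns the weights is used.

\medskip\noindent{\bf Step 4: the term $\N$.}
Let $\phi$ be a random vector with $\|\phi\|^2\le2n\chi$, whose law given $(g_j)$ is $O(n')$-equivariant. We claim that for large $r$,
\begin{equation}\label{eq:N}
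\E'[\mathbf 1_\Omega\exp(200|\phi^\top\N\phi|)]\le C\exp(Ck/r).
\end{equation}
Put $\Lambda_g=\|\sum\hat g_j\hat g_j^\top\|$ and $T=\sum b_j\hat g_j\hat g_j^\top$. Then $\|T\|\le\Lambda_g\max|b_j|$ and $\|T\|_F^2\le\Lambda_g\sum b_j^2$.

Condition on the configuration $(\phi,(g_j))$ up to a real rotation. Relative to this configuration, $i\phi$ is uniform on the sphere of radius $\|\phi\|$ in $\phi^\perp$. Suppose $\Lambda_g$ is bounded by a constant. Then $(i\phi)^\top T(i\phi)$ has mean $\|\phi\|^2\sum b_j/n+O(1)$, and Lemma \ref{lem:quad} bounds its exponential moments.

Given $\phi$ and $(g_j)$, the $\hat g_j'$ are independent and uniform in the complex complements of the $\hat g_j$. So $\sum b_j|\hat g_j'^*\phi|^2$ has mean $2\|\phi\|^2\sum b_j/n+O(1)$, and Lemma \ref{lem:quad} applies to each term. The two means cancel the last term of $\N$. In both cases the logarithm of the centered moment is $O(\chi^2\sum b_j^2)=O(k/r)$.

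For general $\Lambda_g$, the same terms contribute at most $\exp(Cn(1+\Lambda_g)/\sqrt r)$. The Gaussian matrix $(g_j)$ satisfies $\E'[\mathbf 1_\Omega e^{cn\Lambda_g}]\le e^{Cn}$. So values of $\Lambda_g$ above a large constant contribute at most $1$. Cauchy--Schwarz now gives \eqref{eq:N}.

\medskip\noindent{\bf Step 5: Stage II.}
Choose $\omega\ge0$ so that $S=S_0+\omega$ has $\tr S^{-1}=n\chi$. If there is no such $\omega$, take $\omega=0$; then $\tr S^{-1}<n\chi$. By concavity of $\log\det$ and \eqref{eq:split},
\[
\det(H+3\eta_1)\le D(\chi)\max(1,e^{n\chi\lambda'})\exp\big(-\tr S^{-1}(W^\circ+\N)\big).
\]
The matrix $S^{-1}$ is an average of forms $\phi\phi^\top$ over eigenvectors with $\|\phi\|^2\le n\chi$. By Jensen's inequality, \eqref{eq:mgf} and \eqref{eq:N}, the last factor has second moment at most $e^{Ck}$. Together with \eqref{eq:D}, this proves \eqref{eq:det}.

\medskip\noindent{\bf Step 6: Stage I.}
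Here we must also gain the factor $e^{-n\chi^2U}$. The kernel of $S_0$ has dimension at least $J$. So there is $\omega>0$ with $\tr S^{-1}=n\chi$, and $\|S^{-1}\|=1/\omega\le n\chi/J$.

Fix large constants $T_1$ and then $m$, and then a small $\eps'$. All three are chosen after $\eps$ and before $J,r_0$. Let $G$ be the sum of $\chi^2u_j^2$ over the rows with $|\ub_j|\le T_1$. Each omitted term is at most $0.27s\min(\ub_j^2,\ub_j^4/T_1^2)$, so it is negligible. It therefore suffices to gain $e^{-G}$. Choose a subset $\cJ$ of these rows whose sum $G_\cJ$ is below $\min(G,0.45n\chi\omega)$ by at most $T_1^2$.

Let $\phi_1,\dots,\phi_m$ now denote independent real Gaussian vectors with covariance $S^{-1}$. Put $\Psi=\sum_a\phi_a\phi_a^*$ and $\bar\N=\E_\phi[|\phi^\top\N\phi|;\ \|\phi\|^2\le2n\chi]$. Let $\mathcal T$ be the event that
\begin{gather*}
\max_{a,a'}|\phi_a^*\phi_{a'}-n\chi\delta_{aa'}|\le\eps'n\chi,\qquad\sum_ju_j^2\tr(\Gamma_j\Psi)\le\eps'n\chi\sum_ju_j^2,\\
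\sum_a|\phi_a^\top\N\phi_a|\le100m\bar\N,\qquad(\lambda'-\omega)(\tr\Psi-mn\chi)\le0 .
\end{gather*}
For large $J$, it has probability at least $1/4$. This follows from Chebyshev's and Markov's inequalities for the first three conditions, and the central limit theorem for the last. Write the power $-m/2$ of the determinant as a Gaussian integral, and restrict the integral to $\mathcal T$. By \eqref{eq:split},
\begin{equation}\label{eq:rep}
\det(H+3\eta_1)\le\det S\;e^{n\chi(\lambda'-\omega)+100\bar\N}\,\mathcal Z^{-2/m},\qquad
\mathcal Z=\E_\phi\big[\mathbf 1_{\mathcal T}e^{\tr(W^\circ\Psi)/2}\big].
\end{equation}

We average over the $A_j^\circ$ with everything else fixed. Below, $o(k)$ means $k$ times a quantity that tends to zero as $\eps'\to0$ and $r,d\to\infty$, for fixed $T_1,m$. Define $\mathcal Z_\cJ$ like $\mathcal Z$, with only the rows of $\cJ$ in $W^\circ$.

Apply \eqref{eq:mgf} to the matrices $m_ju_j\Pi_j\Psi\Pi_j/n$. On $\mathcal T$, we have $\|\Psi\|_F^2=(m+o(1))(n\chi)^2$, and
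\[
\|\Pi_j\Psi\Pi_j\|_F^2\ge\|\Psi\|_F^2-2\|\Psi\|\tr(\Gamma_j\Psi).
\]
With $\Psi'$ an independent copy of $\Psi$, it follows that
\[
\E\mathcal Z_\cJ\ge e^{mG_\cJ/2-o(k)},\qquad
\E\mathcal Z_\cJ^2\le e^{mG_\cJ+o(k)}\,\E_{\phi,\phi'}\Big[\mathbf 1_{\mathcal T}\exp\Big(\frac{1.01G_\cJ}{(n\chi)^2}\tr\Psi\Psi'\Big)\Big].
\]
Given $\phi\in\mathcal T$, the last exponent is a quadratic form of rank at most $2m^2$ in standard real Gaussians. Its eigenvalues are at most $1.02G_\cJ/(n\chi\omega)<0.46$. So the last expectation is bounded in terms of $m$. By the Paley--Zygmund inequality, $\log\mathcal Z_\cJ\ge mG_\cJ/2-o(k)$ with probability at least $e^{-o(k)}$.

The event $\Omega'=\{\sum_{j\in\cJ}A_j^\circ\preceq Cr\}$ contains $\Omega$. It has conditional probability at least $1-e^{-n}$, by \eqref{eq:mgf} and Lemma \ref{lem:net}. For projections $A,A'$, the identity $A-A'=A(A-A')+(A-A')A'$ gives
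\[
|\tr\Psi(A-A')|\le\|A-A'\|_F\big(\|A\Psi\|_F+\|A'\Psi\|_F\big).
\]
So on $\Omega'$, the function $\log\mathcal Z_\cJ$ is $CT_1\sqrt{dmk}$-Lipschitz in $(A_j^\circ)$. Extend it with the same constant. By Lemma \ref{lem:unit}, the extension is sub-Gaussian with variance parameter $CT_1^2mk$. Its mean is therefore at least $mG_\cJ/2-o(k)$, and
\[
\E[\mathbf 1_{\Omega'}\mathcal Z_\cJ^{-2/m}]\le\exp\big(-G_\cJ+CT_1^2k/m+o(k)\big).
\]

Let $W'$ be the part of $W^\circ$ outside $\cJ$, and let $\langle\cdot\rangle$ be the Gibbs average of $\mathcal Z_\cJ$. Jensen's inequality gives $(\mathcal Z/\mathcal Z_\cJ)^{-2/m}\le\langle e^{-\tr(W'\Psi)/m}\rangle$. By \eqref{eq:mgf}, the expectation of this over $W'$ is at most $e^{Ck/m}$.

Hence the average of the right side of \eqref{eq:rep} on $\Omega$ is at most
\[
\exp\big(n\chi\lambda'+100\bar\N+\eps k/10\big)\big(e^{-G}D(\chi)+D(1.45\chi)\big).
\]
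Apply Cauchy--Schwarz, with \eqref{eq:D} for $D$, and with Jensen's inequality and \eqref{eq:N} for $\bar\N$. It remains to check that $\Pi(1.45\chi)\le e^{-G}\Pi(\chi)$. On $\Omega$, the formula for $\beta^2$ gives $\frac1M\sum\beta_j^2\le1+C/\sqrt r$. By convexity,
\[
\frac{\Pi(1.45\chi)}{\Pi(\chi)}\le\exp\Big(-\sum_j\frac{0.31}{1+2t\chi\beta_j^2}\Big)\le e^{-0.29k},
\]
whereas $G\le n\chi^2U\le0.27k$. The remaining factor $e^{\eps k/5}$ is absorbed in the $\er_j$. This proves \eqref{eq:det}.\qed

\appendix
\section{Definitions and Lemmas}
\begin{lemma}[Compressions of Haar projections; see \cite{Co}]\label{lem:haar}
Let $A$ be a Haar projection of rank $r$ in $\C^d$, and let $P$ be a fixed subspace of dimension $m\le\min(r,d-r)$. The compression $T$ of $A$ to $P$ has density proportional to $\det(T)^{r-m}\det(I-T)^{d-r-m}$ on $0\prec T\prec I$. The space $P+AP$ is invariant under $A$, and the compression of $A$ to $(P+AP)\ominus P$ is unitarily equivalent to $I-T$. Given $T$, the law of $A$ is invariant under unitaries fixing $P$ pointwise. Given $A|_P$, the restriction of $A$ to $(P+AP)^\perp$ is a Haar projection of rank $r-m$.
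\end{lemma}

\begin{lemma}[Nets; see \cite{Ve}]\label{lem:net}
There are at most $9^{2d}$ unit vectors $v_i\in\C^d$ such that $\|T\|\le2\max_i|v_i^*Tv_i|$ for every Hermitian $T$. By duality, $vv^*$ lies in the convex hull of the matrices $\pm2v_iv_i^*$ for every unit $v$.
\end{lemma}

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let $\zeta$ be uniform on the unit sphere of $\R^m$, and let $T$ be symmetric with $\|T\|\le m/8$. Then $\log\E\exp(\zeta^\top T\zeta-\tr T/m)\le2\|T\|_F^2/m^2$.
\end{lemma}
\begin{proof}
Remove the trace of $T$. Jensen's inequality, applied to the length of a standard Gaussian vector $g$, bounds the left side by $\log\E\exp(g^\top Tg/m)=-\frac12\log\det(I-2T/m)$.
\end{proof}

\begin{lemma}[Concentration on unitary groups, \cite{MM}]\label{lem:unit}
Let $F$ be a function of independent Haar matrices in $U(m)$. Suppose it is $L$-Lipschitz for the $\ell_2$ sum of the Frobenius distances. Then $\mathbb P(|F-\E F|\ge z)\le2\exp(-cmz^2/L^2)$ for all $z\ge0$, with $c$ absolute.
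\end{lemma}

\end{document}
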